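# Effective Resistance and the Optimal Loss of Deep ReLU Networks under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a network compute when its weights are corrupted by independent multiplicative noise? We answer this by viewing the network as an electrical circuit in which each edge has resistance equal to its squared noise level. Let $R$ be the effective resistance from the inputs to the outputs, where the constant that feeds the biases counts as an input.

On every acyclic graph with positively homogeneous activations, and for all weights, Gaussian noise of bounded level limits the explained fraction of a regression signal to $e^{-\Omega(R)}$. Our main theorem gives the exact answer for ReLU networks built on any fixed wiring diagram from stacks of width $n$ and depth proportional to $n^2$. Under Gaussian weight noise, as $n\to\infty$, the optimal loss converges to that of the best noiseless predictor whose output is multiplied by $e^Z$, with $Z\sim N(0,R)$. This holds for squared and logistic loss, among others, on all data with finite second moments. For squared loss the explained fraction is exactly $e^{-R}$.

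Finally, in fully connected networks with biases only in the first layer, Gaussian dropout destroys the signal at depth linear in the width, whereas Bernoulli dropout can be tolerated to exponential depth.

## 1 INTRODUCTION

Zinkevich, Davies and Schuurmans [21] define the features of a network to be the derivatives of its output with respect to its weights. They show that these features are holographic: where the network is differentiable, the features on any ordered cut, weighted by that cut's parameters, add up to the output.

This redundancy has a cost. If every cut carries the whole output, then noise on any cut reaches the output. Multiplicative noise is common: it is injected by Gaussian and variational dropout [11, 18], and it is a standard model of imprecise hardware. One might hope that a deep enough network could learn to correct such noise, as Boolean circuits can [15]. We ask how much of it can be corrected by the best possible weights.

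A quantity that has the same total across every cut is a flow. This suggests that the answer is electrical, and we prove three results.

1. **A bound for every architecture (Theorem 4).** With homogeneous activations and log-normal noise, the output contains an independent factor $e^Z$, $Z\sim N(0,R)$, whatever the weights. Gaussian noise obeys a corresponding bound.
2. **The exact optimal loss (Theorem 6).** For wide, deep ReLU networks on a fixed wiring diagram with Gaussian weight noise, this factor is asymptotically unavoidable, and all other noise can be corrected. The optimal networks measure the noise around each cycle of the diagram and report it to the output through a digital side channel.
3. **A separation between two kinds of dropout (Theorem 7).** Gaussian and Bernoulli dropout are often treated as interchangeable [18, 20]. In fully connected networks without hidden biases beyond the first layer, the depths that they permit differ exponentially.

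Our results concern the loss with the noise switched on, which is the dropout training objective. The obstruction is to the scale of the output, so it affects regression and predicted probabilities, but not the sign of a prediction. Normalization layers are not covered. Biases are covered, and they act as ground wires: a bias near the output makes $R$ small, and Theorem 6 shows that the obstruction then really disappears.

## 2 RELATED WORK

Our starting point is the cut identity of [21, Theorem 23]. The same conservation law was later used for pruning [19]. Helmbold and Long [9] studied the rescaling invariance of the dropout objective and the growth of its penalty with depth. For deep linear networks, the effect of multiplicative noise has been computed explicitly [14, 23]. Upper bounds on error propagation in a given network appear in [3].

For randomly initialized networks, Hanin [7] and Hanin and Nica [8] showed that the sum of reciprocal widths controls fluctuations, and Pretorius et al. [17] gave a mean-field analysis of dropout. Our lower bounds hold for every choice of weights, so they must also exclude nonlinear error correction. We know of no earlier formula for the optimal noisy loss of a deep nonlinear network. Effective resistance appears in [22], but for a graph whose vertices are dropout masks.

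Reliable computation with noisy Boolean gates goes back to von Neumann [15]; see [5] for lower bounds. Effective conductance governs broadcasting on trees [4], and random wiring is used for broadcasting on layered graphs in [13]. We borrow that device in Theorem 7.

Our lower bounds use classical ideas. Deforming a system slowly along a continuous symmetry is the Mermin–Wagner method, in the form given by Pfister [16]. We combine it with the Chapman–Robbins inequality [2] and with the averaging argument behind Hájek's convolution theorem [6]. That effective resistance is the best variance in linear estimation from noisy differences is also known [1].

## 3 NOISY NETWORKS AS GRAPHS

A network is a finite directed acyclic graph with input nodes, hidden nodes and $k$ output nodes, containing at least one path from an input to an output. The inputs hold the coordinates of $x$ and, if there are biases, the constant $1$. A bias is an edge from this constant. Every other node $v$ computes

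$$z_v=\sum_{u:\,u\to v} w_{uv}\,\xi_{uv}\,a_u,\qquad a_v=A_v(z_v).$$

Each activation is positively homogeneous: $A_v(\lambda z)=\lambda A_v(z)$ for $\lambda>0$. Output nodes use the identity, and $M(x)\in\mathbb R^k$ is the output.

The noise variables $\xi_e$ are independent of each other and of the data. Edge $e$ has a noise level $\sigma_e\ge0$, and $\xi_e=1$ if $\sigma_e=0$. The noise is *Gaussian* if $\xi_e\sim N(1,\sigma_e^2)$, and *log-normal* if $\log\xi_e\sim N(0,\sigma_e^2)$. To put noise on an activation, we split its node in two and join the halves by one noisy edge.

A *unit flow* assigns a real number $i_e$, of either sign, to each edge. It is conserved at the hidden nodes and has net value $1$ from the inputs to the outputs. The *effective resistance* is

$$R=\min_i\sum_e\sigma_e^2\,i_e^2 ,$$

the minimum being over unit flows. We use the following standard fact [12, Chapter 2], applied after merging the inputs and merging the outputs.

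**Fact 1** *There are a minimizing flow $i$, called the current, and a function $V$ on the nodes such that $|i_e|\le1$, $V=0$ on the inputs, $V=R$ on the outputs, and $V(v)-V(u)=\sigma_e^2i_e$ for every edge $e=(u,v)$.*

The next lemma is an integrated form of the cut identity. It needs no differentiability.

**Lemma 2** *Let $h$ be a function on the nodes that equals $0$ on the inputs and $t$ on the outputs. Multiplying each $w_{uv}$ by $e^{h(v)-h(u)}$ multiplies $M(x)$ by $e^t$, for every $x$ and every value of the noise.*

**Proof:** By induction in topological order, each $a_v$ is multiplied by $e^{h(v)}$. ∎

Throughout, $(X,Y)$ is a data pair with $\mathbb E|X|^2+\mathbb E|Y|^2<\infty$.

## 4 GENERATED FEATURES ARE FLOWS

In this section we take $k=1$ and consider infinitesimal noise. Let $\phi_e=w_e\,\partial M(x)/\partial w_e$ be the feature generated by edge $e$, times its weight, in the noiseless network. To first order, the noise gives the output variance $\sum_e\sigma_e^2\phi_e^2$.

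**Lemma 3**

1. *If $M(x)$ is differentiable in the weights, then $\phi$ is a flow of value $M(x)$, and $\sum_e\sigma_e^2\phi_e^2\ge R\,M(x)^2$.*
2. *Suppose that the hidden nodes are ReLUs, every node lies on a path from an input to the output, and all inputs equal $1$. Then $R$ is the infimum of $\sum_e\sigma_e^2\phi_e^2$ over the weights at which $M(x)$ is differentiable and equal to $1$.*

**Proof:** Differentiating Lemma 2 gives $\sum_{(u,v)}\phi_{uv}(h(v)-h(u))=tM(x)$ for every admissible $h$. This says that $\phi$ is a flow of value $M(x)$, which proves item 1.

For item 2, let $i$ be a unit flow whose inflow $i(v)=\sum_ui_{uv}$ is nonzero at every non-input node. Such flows are dense, because a path through $v$ has inflow $1$ there. Set $w_{uv}=i_{uv}/i(v)$. Then every preactivation equals $1$. Backward induction gives $\partial M/\partial z_v=i(v)$, so $\phi=i$. ∎

This does not settle what happens at a fixed noise level, where gates switch and the network might correct errors. We turn to that next.

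## 5 A BOUND FOR EVERY ARCHITECTURE

**Theorem 4** *Consider any network as in Section 3, with any weights.*

1. *If the noise is log-normal, then $M(x)=e^Z\widetilde M(x)$ for all $x$, where $Z\sim N(0,R)$ is independent of the random function $\widetilde M$.*
2. *If the noise is Gaussian with every $\sigma_e\le\sigma$, and $\beta=1/(2+8\sigma^2)$, then*
$$\mathbb E|M(X)-Y|^2\ \ge\ \mathbb E|Y|^2-e^{-\beta R}\,\mathbb E\big|\mathbb E[Y\mid X]\big|^2 .$$

The proof is in Appendix A. For a fully connected network with widths $n_0,\dots,n_L$, biases at most in the first layer (counted in $n_0$), and noise level $\sigma$ on every weight,
$$R=\sigma^2\sum_{l=1}^L\frac1{n_{l-1}n_l}.$$
If the noise is instead on the hidden activations, then $R=\sigma^2\sum_{l=1}^{L-1}1/n_l$. A noise-free skip connection is a short circuit, while a noisy one is only another resistor.

## 6 THE EXACT LOSS OF WIDE NETWORKS

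In this section we show that, for a broad family of architectures, the factor $e^Z$ is the whole story.

**Definition 5** *A wiring diagram is a finite directed acyclic multigraph, whose vertices and edges we call junctions and wires. It has a unique source $s$, a unique sink $o\ne s$, a length $r_e>0$ for each wire, and a set $S\ni s$ of biased junctions. Its ReLU network of width $n$ is built as follows.*

1. *Each junction is a layer of $n$ neurons.*
2. *A wire $e=(u,v)$ is a stack of $L_e$ full weight matrices leading from layer $u$ to layer $v$ through layers of width $n$, where $L_e/n^2\to r_e$. A junction adds the contributions of its incoming wires.*
3. *The input feeds layer $s$. The layers in $S$ have biases, and no others do.*
4. *Layer $o$ is followed by two more hidden layers of width $n$ and then by $k$ linear outputs.*

*Every weight, including every bias, has Gaussian noise of level $\sigma>0$. The resistance $R$ of the diagram is the effective resistance between $S$ and $o$ when wire $e$ has resistance $\sigma^2r_e$. It is $0$ if $o\in S$.*

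We call a measurable loss $\ell(m,y)\ge0$ *admissible* if it is convex in $m\in\mathbb R^k$, satisfies $\ell(m,y)\le C(1+|m|^2+|y|^2)$, and either $k=1$ or $\ell(m,y)\to\infty$ as $|m|\to\infty$ for each $y$. Squared loss and logistic loss are admissible. Define

$$\mathcal L^*(R)=\inf_f\ \mathbb E\,\ell\big(e^Zf(X),Y\big),\qquad Z\sim N(0,R),$$

where $Z$ is independent of the data and $f$ ranges over bounded measurable functions. In particular $\mathcal L^*(0)$ is the Bayes loss.

**Theorem 6** *For every wiring diagram, every $\sigma>0$ and every admissible loss,*
$$\lim_{n\to\infty}\ \inf_w\ \mathbb E\,\ell\big(M(X),Y\big)=\mathcal L^*(R).$$
*For squared loss, the limit is $\mathbb E|Y|^2-e^{-R}\,\mathbb E|\mathbb E[Y\mid X]|^2$.*

The lower bound is proved in Appendix B and the upper bound in Appendix C. The last sentence follows from $(\mathbb Ee^Z)^2/\mathbb Ee^{2Z}=e^{-R}$. Notice that the explained fraction $e^{-R}$ does not depend on the target or on the number of outputs.

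One might wonder whether averaging many copies of the signal is already optimal. It is not. Take two parallel wires, each of resistance $\rho$. Averaging the two signals that they deliver explains a fraction $2/(1+e^\rho)$, which is strictly less than the optimum $e^{-\rho/2}$. The network has to form a geometric mean.

More surprisingly, the optimal current may run against a wire. Take $S=\{s\}$, wires $s\to b$, $a\to b$ and $a\to o$ of resistance $1$, and wires $s\to a$ and $b\to o$ of resistance $3$. The best nonnegative unit flow has energy $2$, but $R=5/3$, and the current runs from $b$ to $a$. The optimal network uses the wire $a\to b$ to measure noise that it later cancels.

## 7 BERNOULLI DROPOUT IS DIFFERENT

The bounds above depend on the noise having a smooth density. In this section we show that this is essential. Consider a fully connected ReLU network with $L$ hidden layers of width $n$, exact weights, and biases only in the first layer. Each hidden activation is multiplied by an independent noise variable.

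**Theorem 7**

1. *If the noise is $N(1,\sigma^2)$, then for all weights*
$$\mathbb E|M(X)-Y|^2\ \ge\ \mathbb E|Y|^2-\exp\!\Big(-\frac{\sigma^2}{2+8\sigma^2}\cdot\frac Ln\Big)\,\mathbb E\big|\mathbb E[Y\mid X]\big|^2 .$$
2. *Suppose that the noise is Bernoulli, with any keep probability $p\in(0,1)$. For every data distribution, admissible loss and $\epsilon>0$, there is $c>0$ such that, for all large $n$ and all $L\le e^{cn}$, some weights have loss at most $\mathcal L^*(0)+\epsilon$.*

Item 1 is Theorem 4 with $R=\sigma^2L/n$. Item 2 is proved in Appendix D. Exponential depth is the most one can expect there, since each layer is dropped entirely with probability $(1-p)^n$.

## 8 CONCLUSION

The cut identity makes the weighted features of a homogeneous network a flow. Under Gaussian weight noise, the least energy of such a flow determines the optimal loss of wide networks on any fixed wiring diagram.

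We leave two questions open. We do not know the sharp constant for Gaussian noise on activations. We also do not know the exact optimum for sparse graphs, or for diagrams that grow with $n$, where Theorem 4 gives only a lower bound.

## References

[1] P. Barooah and J. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 2007.

[2] D. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 1951.

[3] E. El Mhamdi, R. Guerraoui and S. Rouault. On the robustness of a neural network. arXiv:1707.08167.

[4] W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

[5] W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 1999.

[6] J. Hájek. A characterization of limiting distributions of regular estimates. *Z. Wahrscheinlichkeitstheorie*, 1970.

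[7] B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? *NeurIPS*, 2018.

[8] B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2020.

[9] D. Helmbold and P. Long. Surprising properties of dropout in deep networks. arXiv:1602.04484.

[10] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

[11] D. Kingma, T. Salimans and M. Welling. Variational dropout and the local reparameterization trick. *NeurIPS*, 2015.

[12] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[13] A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Transactions on Information Theory*, 2020.

[14] P. Mianjy and R. Arora. On dropout and nuclear norm regularization. *ICML*, 2019.

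[15] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

[16] C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics*, 1981.

[17] A. Pretorius, E. van Biljon, S. Kroon and H. Kamper. Critical initialisation for deep signal propagation in noisy rectifier neural networks. *NeurIPS*, 2018.

[18] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.

[19] H. Tanaka, D. Kunin, D. Yamins and S. Ganguli. Pruning neural networks without any data by iteratively conserving synaptic flow. *NeurIPS*, 2020.

[20] S. Wang and C. Manning. Fast dropout training. *ICML*, 2013.

[21] M. Zinkevich, A. Davies and D. Schuurmans. Holographic feature representations of deep networks. *UAI*, 2017.

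[22] A combinatorial theory of dropout: subnetworks, graph geometry, and generalization. arXiv:2504.14762.

[23] Landau theory of regularized neural networks: critical exponents and initialization. arXiv:2612.27377.

## A PROOFS FOR GENERAL GRAPHS

We now prove Theorem 4. Let $i$ and $V$ be as in Fact 1.

**Proof of item 1:** We may assume $R>0$. Write $\xi_e=e^{\sigma_eg_e}$ with independent standard normals $g_e$. Put
$$Z=\sum_e\sigma_ei_eg_e,\qquad \tilde g_e=g_e-\sigma_ei_eZ/R.$$
Then $Z\sim N(0,R)$. It is uncorrelated with every $\tilde g_e$, and hence independent of $\tilde g$. For $e=(u,v)$,
$$\sigma_eg_e=\sigma_e\tilde g_e+(V(v)-V(u))Z/R.$$
Lemma 2 with $h=VZ/R$ gives $M=e^Z\widetilde M$, where $\widetilde M$ is the output under the noise $e^{\sigma_e\tilde g_e}$. ∎

**Proof of item 2:** Let $\sigma_e>0$ and $\lambda=e^\delta$ with $|\delta|\le1/8$. Let $\mathsf L_e$ be the density of the law of $\lambda\xi_e$ with respect to the law of $\xi_e$. A Gaussian integral gives
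$$\log\mathbb E\,\mathsf L_e^2=-\tfrac12\log\big(1-(\lambda^2-1)^2\big)+\frac{(\lambda-1)^2}{\sigma_e^2(2-\lambda^2)}\ \le\ 3\delta^2+\frac{2\delta^2}{\sigma_e^2}\ \le\ \frac{\delta^2}{\beta\sigma_e^2}.$$

Take $h=\beta V$. Its increment on edge $e$ is $\delta_e=\beta\sigma_e^2i_e$. This vanishes on noise-free edges, and $|\delta_e|\le\beta\sigma^2\le1/8$. The product $\mathsf L$ of the corresponding densities satisfies $\mathbb E\,\mathsf L^2\le e^{\beta R}$.

Fix $x$, and let $\bar M(x)=\mathbb EM(x)$. By Lemma 2, $\mathbb E[\mathsf L\,M(x)]=e^{\beta R}\bar M(x)$. Cauchy–Schwarz then gives $\mathbb E|M(x)|^2\ge e^{\beta R}|\bar M(x)|^2$. With $f(x)=\mathbb E[Y\mid X=x]$,
$$\mathbb E|M(X)-Y|^2\ \ge\ \mathbb E|Y|^2+\mathbb E\big[e^{\beta R}|\bar M(X)|^2-2f(X)\cdot\bar M(X)\big].$$
Minimizing the bracket over $\bar M(X)$ gives the result. ∎

## B PROOF OF THE LOWER BOUND IN THEOREM 6

The constant in Appendix A is not sharp. One reason is that it charges for a change of variance on every edge, whereas a neuron sees only the sum of its inputs. The next lemma exploits this.

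**Lemma 8** *Consider a sequence of networks with Gaussian noise of level $\sigma$ on every edge. In each, let $h$ equal $0$ on the inputs and $1$ on the outputs, and put $\delta_{uv}=h(v)-h(u)$. Suppose that*
$$\frac1\rho:=\frac1{\sigma^2}\sum_e\delta_e^2\to\frac1R\in(0,\infty),\qquad \eta:=\sum_v\max_u\delta_{uv}^2+\frac1{\sigma^2}\sum_e\delta_e^4\to0 .$$
*Then there are $\epsilon_n\to0$ such that, for all weights, all $x$ and all measurable $J:\mathbb R^k\to[0,U]$,*
$$\mathbb EJ(M(x))\ \ge\ \inf_m\mathbb EJ(e^Zm)-U\epsilon_n,\qquad Z\sim N(0,R).$$

**Proof:** Fix $w$, $x$ and $T>1$, and let $|t|\le T$. Generate the nodes in topological order. At node $v$, put $c_u=w_{uv}a_u$ and write
$$z_v=\sum_uc_u+\sigma|c|\,g_v .$$
This expresses $M$ as a fixed function of the variables $g_v$. If $c=0$ then $z_v=0$, and we let $g_v$ be standard normal under all the laws below. Define
$$\kappa_v=\frac{\sum_uc_u\delta_{uv}}{\sigma|c|},\qquad \kappa_v'=\Big(\frac1{\sigma^2}\sum_u\delta_{uv}^2-\kappa_v^2\Big)^{1/2},$$
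with $\kappa_v=0$ if $c=0$. The square root is real by Cauchy–Schwarz.

Let $P_t$ be the law of the $g_v$ when the network uses the weights $w_ee^{t\delta_e}$. Given the past, $g_v$ is then normal, with
$$\text{mean }\ \frac{\sum_uc_u(e^{t\delta_{uv}}-1)}{\sigma|c|}\qquad\text{and variance }\ \frac{\sum_uc_u^2e^{2t\delta_{uv}}}{|c|^2}.$$
Let $Q_t$ be the law under which $g_v\sim N(t\kappa_v,1)$ given the past. Under both laws, also draw a conditionally independent variable $\zeta_v\sim N(t\kappa_v',1)$, which does not affect $M$.

At node $v$, the squared difference of the two means is at most $C_T\sigma^{-2}\sum_u\delta_{uv}^4$. The two variances differ by at most $C_T\max_u|\delta_{uv}|$. By the chain rule, $\mathrm{KL}(P_t\|Q_t)\le C_T\eta$. By Pinsker's inequality, the total variation distance is at most $C_T\sqrt\eta$.

We have $Q_0=P_0$, and
$$\frac{dQ_t}{dP_0}=\exp\Big(t\Delta-\frac{t^2}{2\rho}\Big),\qquad \Delta=\sum_v(\kappa_vg_v+\kappa_v'\zeta_v).$$
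Under $P_0$, each summand is conditionally normal with mean zero and deterministic variance. Hence $G=\rho\Delta$ is exactly $N(0,\rho)$. If $\varphi$ is its density, the likelihood ratio equals $\varphi(t-G)/\varphi(G)$.

By Lemma 2, the law of $e^{-t}M$ under $P_t$ does not depend on $t$. Averaging over $t$ gives
$$\mathbb E_{P_0}J(M)\ \ge\ \frac1{2T}\,\mathbb E_{P_0}\Big[\frac1{\varphi(G)}\int_{-T}^T\varphi(t-G)\,J(e^{-t}M)\,dt\Big]-UC_T\sqrt\eta .$$
When $|G|\le T-\sqrt T$, the integral is at least
$$\inf_m\mathbb EJ(e^{Z'}m)-U\Pr[|Z'|>\sqrt T],\qquad Z'\sim N(0,\rho).$$
Moreover, $\mathbb E_{P_0}\big[\mathbf 1\{|G|\le T-\sqrt T\}/\varphi(G)\big]=2(T-\sqrt T)$. Finally, $N(0,\rho)\to N(0,R)$ in total variation. Letting $n\to\infty$ and then $T\to\infty$ proves the lemma, since no error term depends on $w$, $x$ or $J$ except through $U$. ∎

We now prove the lower bound. If $R=0$ it is the Bayes bound, so assume $R>0$.

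**Proof:** Let $V$ be the potential of the diagram, with $V=0$ on $S$ and $V(o)=R$. Set $h=V/R$ on the junction layers, and interpolate linearly along each stack. Set $h=0$ on the inputs and $h=1$ after layer $o$. Then
$$\frac1{\sigma^2}\sum\delta^2=\sum_{e=(u,v)}\frac{n^2\,(V(v)-V(u))^2}{\sigma^2L_eR^2}\ \longrightarrow\ \frac1R .$$
There are $O(n^3)$ nodes and $O(n^4)$ edges, and every $\delta$ is $O(n^{-2})$. So $\eta=O(1/n)$, and Lemma 8 applies.

Let $J_x(m)=\mathbb E[\ell(m,Y)\mid X=x]$, which is finite and convex for almost every $x$. Define
$$J_x^*=\inf_m\mathbb EJ_x(e^Zm),\qquad J_{x,U}^*=\inf_m\mathbb E\min\{J_x(e^Zm),U\}.$$
By continuity, both infima can be taken over rational $m$. Choosing the best of finitely many rational points for each $x$ shows that $\mathbb EJ_X^*=\mathcal L^*(R)$. Lemma 8 gives
$$\liminf_n\ \inf_w\ \mathbb E\,\ell(M(X),Y)\ \ge\ \mathbb EJ^*_{X,U}.$$

By monotone convergence, it remains to show that $J^*_{x,U}\to J^*_x$ as $U\to\infty$. Take near-minimizers $m_U$ and pass to a subsequence.

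1. If $m_U$ converges, the claim follows from Fatou's lemma.
2. If $|m_U|\to\infty$ and $J_x$ tends to infinity along the way, Fatou's lemma contradicts $J^*_{x,U}\le J_x(0)$.
3. Otherwise $k=1$ and, say, $m_U\to+\infty$ with $J_x(+\infty)$ finite. Then $J_x$ is nonincreasing, so $\lim J^*_{x,U}\ge J_x(+\infty)\ge J_x^*$. ∎

## C PROOF OF THE UPPER BOUND IN THEOREM 6

We first reduce the network to a finite circuit with log-normal noise, and then design that circuit. We will use the following consequence of continuity and quadratic growth: if $M_j\to M$ in $L^2$, then $\mathbb E\,\ell(M_j,Y)\to\mathbb E\,\ell(M,Y)$.

### C.1 RELAYING ONE NUMBER

For $a\in[0,\infty)^N$, let $m(a)$, $Q(a)$ and $W(a)$ be the averages of $a_u$, $a_u^2$ and $a_u^4$. A *relay step* maps $a$ to $a'$, where
$$a_v'=\mathrm{relu}(z_v),\qquad z_v=\frac1N\sum_u\xi_{uv}a_u .$$
Given $a$, the $z_v$ are independent $N(m,\sigma^2Q/N)$ variables.

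**Lemma 9** *Apply $L$ relay steps to $a^0$, where $N\to\infty$ and $L/N^2\to\tau\in(0,\infty)$.*

1. *For large $N$, $\mathbb EW(a^L)\le C\,W(a^0)$, where $C$ depends only on $\sigma$ and $\tau$.*
2. *There are variables $\gamma_N$, depending only on the noise in these steps and converging in law to $N(-\sigma^2\tau/2,\sigma^2\tau)$, such that $\log(m(a^L)/m(a^0))-\gamma_N\to0$ in probability. The convergence is uniform over $a^0\ne0$ with $Q(a^0)\le4m(a^0)^2$.*

**Proof:** For item 1, condition on $a$, and let $z$ be one of the $z_v$. Since $Q^2\le W$, we have $\mathbb E(z-m)^4\le CW/N^2$.

Let $z_-=\max(-z,0)$ and $\mu=\mathbb E\,\mathrm{relu}(z)=m+\mathbb Ez_-$. Both $m^3z_-$ and $z_-^4$ are at most $(z-m)^4$. Therefore $\mu^4\le m^4+CW/N^2$.

Next, $m(a')-\mu$ is an average of $N$ independent centered variables, each with fourth moment at most $CW/N^2$. So its own fourth moment is at most $CW/N^4$. Expanding $m(a')^4$ about $\mu$, and using $\mu^4\le CW$, gives
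$$\mathbb E\,m(a')^4\le m^4+CW/N^2,\qquad \mathbb EW(a')\le8m^4+CW/N^2 .$$
Thus $\Phi=m^4+2CW/N^2$ satisfies $\mathbb E\,\Phi(a')\le(1+16C/N^2)\Phi(a)$ once $N^2\ge2C$. Iterate this $L-1$ times, and use $\mathbb EW(a')\le8\Phi(a)$ for the last step.

For item 2, suppose that $Q\le4m^2$. Except with probability $2Ne^{-\sqrt N/(8\sigma^2)}$, every $z_v$ satisfies $|z_v/m-1|\le N^{-1/4}$. In that case no neuron is clipped, and $Q(a')/m(a')^2=1+O(N^{-1/2})$. By a union bound, this happens at all $L$ steps with probability tending to one. On that event, step $l$ multiplies $m$ by $1+\Delta_l$, where
$$\Delta_l=\frac1{N^2}\sum_{u,v}(\xi_{uv}-1)\frac{a_u}m .$$

Let $\bar\Delta_l=N^{-2}\sum_{u,v}(\xi_{uv}-1)$. These are independent $N(0,\sigma^2/N^2)$ variables. The differences $\Delta_l-\bar\Delta_l$ are martingale increments with conditional variance $\sigma^2(Q/m^2-1)/N^2$. Stopped at the first failure, their total variance is $O(N^{-1/2})$. Hence, in probability,
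$$\sum_l(\Delta_l-\bar\Delta_l)\to0,\qquad \sum_l\Delta_l^2\to\sigma^2\tau,\qquad \max_l|\Delta_l|\to0 .$$
Expanding the logarithm proves item 2 with $\gamma_N=\sum_l\bar\Delta_l-\sigma^2\tau/2$. ∎

### C.2 FROM NETWORKS TO CIRCUITS

We divide each layer into a bounded number of *blocks*, each containing a fixed positive fraction of the neurons. The value of a block is its mean activation. We use three kinds of connection, and set all other weights to zero.

1. **Entry.** Each neuron of the block has one incoming edge and computes $\mathrm{relu}(\xi x_j)$, $\mathrm{relu}(-\xi x_j)$ or $\mathrm{relu}(\xi)$. The nominal value of the block is the expectation of this quantity. The first two nominal values differ by $x_j$, and the third is a positive constant.
2. **Computation.** Each neuron receives weight $\omega_B/|B|$ from every neuron of each preceding block $B$. The nominal value is the ReLU of the $\omega$-weighted sum of the nominal values of those blocks. The outputs are formed in the same way, without the ReLU.
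3. **Relay.** A computed block of size $(\theta+o(1))n$ is relayed through the interior of wire $e$. Its nominal value is multiplied by $e^\gamma$, where $\gamma\sim N(-v/2,v)$ and $v=\sigma^2r_e/\theta^2$. Different relays have independent factors.

A *circuit* is a design of this kind, fixed independently of $n$.

**Lemma 10** *As $n\to\infty$, the loss of the network that implements a circuit converges to the loss of the circuit's nominal output.*

**Proof:** Fix $x$. Compute nominal values using, for each relay, the variable $\gamma_N$ of Lemma 9 in place of $\gamma$. These variables are independent, because they use disjoint noise. We show by induction over connections that each block has $\mathbb EW\le C(1+|x|^4)$ and differs in value from its nominal value by $o_P(1)$.

For an entry block, this is the law of large numbers.

For a computed block, each preactivation differs from $\sum_B\omega_Bm(B)$ by a centered variable with conditional fourth moment at most $Cn^{-2}\sum_BW(B)$. This proves both claims. It also shows that the average of $(a_v-\alpha)^4$ is $o_P(1)$, where $\alpha=\mathrm{relu}(\sum_B\omega_Bm(B))$.

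For a relay, the moment bound is item 1 of Lemma 9. Fix $\epsilon>0$. On the event $\alpha\ge\epsilon$, item 2 applies with probability tending to one. On the event $\alpha<\epsilon$, item 1 shows that the actual and nominal values at the end are both $O_P(\epsilon)$. Letting $\epsilon\to0$ completes the induction.

So $M(x)$ converges in law to the nominal output, and $\mathbb E|M(x)|^4\le C(1+|x|^4)$. The expected loss therefore converges for each $(x,y)$. It is dominated by $C(1+|x|^2+|y|^2)$, which is integrable. ∎

### C.3 CANCELLING THE NOISE AROUND CYCLES

We now prove the upper bound.

**Proof:** Fix a bounded measurable $f$ and $\theta\in(0,1)$. Each wire devotes a fraction $\theta$ of its width to one block, the *carrier*. The rest is shared by finitely many *flags*.

Each junction layer holds a copy of every arriving block. If the junction is in $S$, it also holds a constant entry block, and layer $s$ holds the entry blocks for $x$. Any linear combination of the values at a junction, followed by a ReLU, can thus be computed in the next layer.

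*Carriers.* For each junction $v\notin S$, choose one incoming wire as its parent. Let the *reference* at $v$ be the value of the parent's carrier, or $1$ if $v\in S$, and write it as $e^{\Gamma_v}$. Each wire $e=(u,v)$ starts its carrier at a constant multiple of $e^{\Gamma_u}$. We choose the constant so that the carrier arrives with value $e^{\Gamma_u+\gamma_e}$, where the $\gamma_e\sim N(0,\sigma^2r_e/\theta^2)$ are independent.

Define the discrepancy
$$D_e=\Gamma_u+\gamma_e-\Gamma_v .$$
It vanishes on parent wires and is a nondegenerate Gaussian on the others. Let $i$ be the current from $S$ to $o$, with $i=0$ if $o\in S$. Since $\Gamma=0$ on $S$, conservation of flow gives
$$Z_\theta:=\sum_ei_e\gamma_e=\Gamma_o+\sum_ei_eD_e,\qquad Z_\theta\sim N(0,R/\theta^2).$$
Therefore
$$e^{Z_\theta}f(X)=e^{\Gamma_o}\,\Psi(X,D),\qquad \Psi(x,D)=f(x)\exp\Big(\sum_ei_eD_e\Big).$$
The reference $e^{\Gamma_o}$ is available at the sink. It remains to send $\Psi(X,D)$ there without noise.

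*Flags.* A *test* is the sign of $x_j-t$, or the sign of $D_e-t$ for a non-parent wire $e$. Use a countable dense set of thresholds $t$ that avoids the atoms of the coordinates of $X$. The tests then generate the Borel sets, and ties have probability zero.

Apply the martingale convergence theorem to the law of $(X,D)$ weighted by $e^{2\Gamma_o}$. It gives a function $\Psi_\omega$ of the outcome $\omega$ of finitely many tests such that $e^{\Gamma_o}\Psi_\omega$ is as close as we like to $e^{Z_\theta}f(X)$ in $L^2$.

Represent each of these tests by two flags. For a test of $x_j$, they are $\mathrm{relu}(\pm(x_j-t))$, computed just after layer $s$. For a test of $D_e$ with $e=(u,v)$, they are
$$\mathrm{relu}\big(\pm(e^{\Gamma_u+\gamma_e}-e^te^{\Gamma_v})\big),$$
computed just after layer $v$. Almost surely, exactly one flag of each pair is positive. Forward every flag along a directed path to the first layer after $o$, and copy the reference $e^{\Gamma_o}$ into that layer as well. Relays multiply flags by positive factors, so they preserve which flags are zero.

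*Decoding.* For each possible outcome $\omega$, let $F_\omega$ be the sum of the flags that should be zero under $\omega$. Then $F_\omega=0$ for the true outcome, and $F_\omega>0$ for all the others. Use the second layer after $o$ to form the output
$$\sum_\omega\Psi_\omega\,\mathrm{relu}\big(e^{\Gamma_o}-KF_\omega\big).$$
Each ReLU here is at most $e^{\Gamma_o}$. So as $K\to\infty$, the output converges in $L^2$ to $e^{\Gamma_o}\Psi_\omega$ at the true outcome.

We have built circuits whose loss is arbitrarily close to $\mathbb E\,\ell(e^{Z_\theta}f(X),Y)$. By Lemma 10, this quantity bounds $\limsup_n\inf_w\mathbb E\,\ell(M(X),Y)$ from above. Let $\theta\to1$ and take the infimum over $f$. ∎

## D PROOF FOR BERNOULLI DROPOUT

We now prove item 2 of Theorem 7. The idea is to relay a number exactly, in such a way that every error is an erasure. We take the noise to have values $0$ and $1$, since the usual factor $1/p$ can be absorbed into the weights.

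**Proof:** Choose a bounded $f$ whose loss is within $\epsilon/2$ of $\mathcal L^*(0)$. It suffices to make the output close enough to $f(X)$ in $L^2$.

Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2$ of any finite measure [10, Theorem 1]. Applying this to $\mathrm{relu}(t)-\mathrm{relu}(t-1)$, we can approximate $f$ by $\sum_{j=1}^Tu_js_j(x)$, where each $s_j$ is the ReLU of an affine function. We transmit each value $s=s_j(x)$ on its own channel.

Fix $\delta\in(0,1/2)$ and an integer $q$ with $(1-p^2/2)^q\le\delta/2$. In every layer, a channel consists of $m=\lfloor n/(Tq)\rfloor$ groups of $q$ neurons. In the first layer, all of them compute $s$. The later layers alternate between two types.

1. **Selection.** Neuron $i$ of group $g$ computes $\mathrm{relu}\big(a_{g,i}-\sum_{i'<i}a_{g,i'}\big)$ from the previous layer. If all those inputs lie in $\{0,s\}$, this keeps the first nonzero input and sets the rest to zero.
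2. **Copying.** Each neuron computes the sum of one group of the previous layer. For now, choose that group uniformly and independently at random.

By induction, every activation lies in $\{0,s\}$. If $s=0$ there is nothing to prove, so let $s>0$. Call a group in a selection layer *live* if it has a nonzero activation after dropout.

Suppose that a fraction $\rho$ of the groups is live, with $\rho=1$ before the first layer. Given the past, the neurons of the next layer equal $s$ after dropout independently, each with probability $p\rho$. So the groups of the next selection layer are live independently, each with probability $p(1-(1-p\rho)^q)$.

If $\rho\ge p/2$, this probability lies in $[p(1-\delta/2),p]$. By Hoeffding's inequality, the new live fraction is within $p\delta$ of $p$, except with probability $2e^{-mp^2\delta^2/2}$. Choose $c<p^2\delta^2/(2Tq)$. With probability $1-o(1)$, the live fraction then stays within $p\delta$ of $p$ for $e^{cn}$ layers.

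At the last hidden layer, estimate $s$ by the sum of the channel's activations divided by a constant. The constant is $pm$ for a selection layer, $p^2mq$ for a copying layer, and $pmq$ if $L=1$. The estimate $\hat s$ always lies in $[0,s/p^2]$. Its conditional mean in a copying layer is $s\rho/p$, and its conditional variance is $O(s^2/m)$. In every case,
$$\mathbb E(\hat s-s)^2\le(\delta^2+o(1))\,s^2,$$
uniformly in $x$ and in $L\le e^{cn}$.

For small $\delta$ and large $n$, the output $\sum_ju_j\hat s_j$ therefore has loss at most $\mathcal L^*(0)+\epsilon$, on average over the random wiring. Some fixed wiring does at least as well as the average. ∎
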